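# A METHOD OF ANALYTIC CENTERS FOR CONVEX POLYNOMIAL PROGRAMS OF ARBITRARY DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change of step length alone is shown to make the method of analytic centers polynomial on convex programs with polynomial data of any degree, although its potential function need not be self-concordant. The potential function and the Newton direction are the classical ones; the step may be negative. Let the feasible set be bounded and have an interior, let there be $n$ variables, a concave objective and $m$ log-concave constraints, all of degree at most $d$, and let an approximate first center be given. A deterministic rule then halves the optimality gap in $d^{O(1)}\sqrt m\,n^2\ln^2(2n)$ Newton steps, whatever the coefficients. If the polynomials are concave on the whole space, a randomized rule replaces $n^2$ by $n$ in expectation. An example with one quartic constraint shows that no rule for the step length can avoid the factor $n$.

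**Key words.** analytic center, convex polynomial programming, interior point methods, Newton's method, self-concordance

**AMS subject classifications.** 90C25, 90C51

## 1. Introduction.

The subject of this paper is the convex polynomial program

$$
(\mathrm{CPP}):\quad \text{maximize } q_0(x)\quad\text{subject to}\quad x\in P\equiv\{x\in\mathbb R^n\mid q_i(x)\ge 0,\ i=1,\dots,m\}. \tag{1.1.1}
$$

Here $q_0,\dots,q_m$ are nonzero concave polynomials of degree at most $d$, where $d\ge2$, and $P$ is bounded with nonempty interior. We call this *the concave case*. Our deterministic result needs only the following weaker assumption on the polynomials and on $P$.

**(A)** *$P$ is a compact convex set with nonempty interior, and $q_0$ is concave on $P$. On $\operatorname{int}P$ the polynomials $q_1,\dots,q_m$ are positive and have concave logarithms. At each boundary point of $P$ one of them vanishes.*

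The method of centers is due to Huard [9]. Renegar [16] proved that, with Newton steps, it solves linear programs in $O(\sqrt m\ln(1/\varepsilon))$ iterations. Mehrotra and Sun [13] and Jarre [10] obtained the same bound for $d=2$. Later extensions restrict the variation of the Hessian, through a relative Lipschitz condition [5], [11] or through the self-concordance of Nesterov and Nemirovskii [15].

These conditions already fail for $d=4$. The barrier $-\ln(1-x^4)$ has zero curvature at its center, so no multiple of it is self-concordant. Without such conditions, Newton's method with an exact or Wolfe line search can converge to a nonstationary point of a strictly convex function [12]. For general smooth convex constraints, the best bounds we know for logarithmic barrier methods are those of Hinder and Ye [8] and Hamad and Hinder [6]. They are of order $\varepsilon^{-2/3}$ and depend on constants of the data.

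We show that a bound linear in $\ln(1/\varepsilon)$ holds in every degree. The barrier is not changed, the Hessian is not regularized, and no constant of the data enters. There are three results.

1. Under (A), a deterministic step rule needs $d^{O(1)}\sqrt m\,n^2\ln^2(2n)$ Newton steps to halve the gap between the optimal value and the current lower bound (Theorem 3.1).
2. In the concave case, a randomized rule needs $d^{O(1)}\sqrt m\,n\ln^2(2n)$ steps in expectation (Theorem 4.2).
3. For $m=1$ and $d=4$, every step rule can be forced to take $\Omega(n)$ steps to reach a fixed accuracy (Theorem 4.3).

Thus the dimension-free bound of [13] does not survive beyond quadratics. For fixed degree $d\ge4$ and one concave constraint, the price is a factor $n$, up to logarithms.

We count Newton steps in exact real arithmetic. The powers of $d$ and the absolute constants are large and have not been optimized. The results concern the barrier method and do not improve the oracle complexity of cutting plane methods [20]. For the bit complexity of minimizing a convex polynomial over a polyhedron by the ellipsoid method, see Slot, Steurer, and Wiedmer [19]. Our rules sometimes raise the potential. We do not know whether a descent rule can achieve these bounds.

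The outer iteration and the initialization follow [13]. Nonmonotone steps with a return to a saved point go back to the watchdog technique [4]. Negative steps have been discussed for Newton's method in [17] and used for saddle point problems in [18]. Other borrowed ideas are credited where they occur.

Section 2 states the algorithm and § 3 analyzes it. Section 4 treats the randomized rule and the lower bound. Section 5 explains how to start from any interior point.

## 2. The basic algorithm.

Let $z^*$ be the optimal value. Put $w=m$ if $q_1,\dots,q_m$ are concave on $P$, and $w=md^2$ otherwise. For $z<z^*$ let $P_z=\{x\in P\mid q_0(x)\ge z\}$. On $\operatorname{int}P_z$ define the *potential function*

$$
F(x,z)=-w\ln(q_0(x)-z)+B(x),\qquad B(x)=-\sum_{i=1}^m\ln q_i(x). \tag{2.1.1}
$$

It is convex and tends to infinity at the boundary, so it has a minimizer $\omega$, the *analytic center*. The *normalized potential* is $f(x,z)=F(x,z)-F(\omega,z)$. We omit $z$ when it is fixed.

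Write $g=\nabla F(x)$ and $H=\nabla^2F(x)$. If $H$ is nonsingular, the *Newton direction* is $p=-H^{-1}g$ and the *decrement* is $\lambda(x)=(g^TH^{-1}g)^{1/2}$. If $H$ is singular, any nonzero $p$ with $Hp=0$ serves as Newton direction, and we set $\lambda(x)=\infty$. In either case, for $\beta>0$,

$$
\lambda(x)>\beta\quad\Longrightarrow\quad p\ne0\ \text{ and }\ (g^Tp)^2\ge\beta^2\,p^THp. \tag{2.1.2}
$$

The Hessian may badly underestimate the curvature along $p$. We therefore measure length by the second difference

$$
\Delta(x,u)=F(x+u)+F(x-u)-2F(x).
$$

To *scale $p$ to height $\tau$* is to find a multiple $u$ of $p$ with

$$
\tau\le\Delta(x,u)\le2\tau. \tag{2.1.3}
$$

Such a multiple exists, because $\Delta(x,tp)$ increases continuously from $0$ to $\infty$. A *Newton step* consists of computing $p$, scaling it, and moving along it.

**ALGORITHM 2.1.**

*Initialization:* Take $\varepsilon>0$, $z^0<z^*$, and $x^0\in\operatorname{int}P_{z^0}$ with $f(x^0,z^0)\le1$.

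**For** $k=0,1,\dots$ **do:**

1. Apply Procedure 2.2 to $F(\cdot,z^k)$, starting at $x^k$. Call the result $x^{k+1}$.
2. If $8(q_0(x^{k+1})-z^k)\le\varepsilon$, stop.
3. Set $z^{k+1}\leftarrow z^k+(q_0(x^{k+1})-z^k)/(2\sqrt w)$.

**End**

**PROCEDURE 2.2** (centering from $\hat x$). Set $x\leftarrow\hat x$ and $M\leftarrow0\in\mathbb R^{n\times n}$.

**While** $\lambda(x)>\beta$ **do:**

1. Scale the Newton direction to height $1$, obtaining $u$.
2. If $u^TMu<1/4$, set $M\leftarrow M+aa^T$, where $a=\nabla F(x+u)-\nabla F(x-u)$.
3. Let $\Phi(y)=F(y)-\gamma(y-\hat x)^TM(y-\hat x)$. Replace $x$ by any point of the segment $[x-u,x+u]$ at which $\Phi$ is at most $\min\{\Phi(x+\sigma u),\Phi(x-\sigma u)\}$.

**End**

With $C_0\ge1$ a sufficiently large absolute constant, the parameters are

$$
\Lambda=C_0d^4,\quad \beta=\frac1{2\Lambda},\quad N=\lceil4n\ln(16n\Lambda)\rceil,\quad \gamma=\frac1N\Big(\frac{\beta}{64\Lambda}\Big)^2,\quad \sigma=\Big(\frac{\gamma}{3\Lambda^4}\Big)^{1/2}.
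$$

In step 3 one may take the better of the two trial points, or minimize $\Phi$ on the segment.

The reason for subtracting a quadratic is (2.1.2). If $F$ is appreciably curved along $u$, then it has an appreciable slope along $u$, which the small quadratic cannot cancel. If $F$ is nearly flat along $u$, then $\Phi$ has negative curvature, and one of the two signs lowers it. The matrix $M$ learns a quadratic that suits the level sets of $F$. It never enters the linear system.

## 3. The convergence theorem and its proof.

Put $\theta=\ln(2+(z^*-z^0)/\varepsilon)$.

**THEOREM 3.1.** *Assume* (A). *Then Algorithm 2.1 is well defined, each call of Procedure 2.2 takes $O(\Lambda^{12}N^2)$ Newton steps, and*

$$
\frac{z^*-z^{k+1}}{z^*-z^k}\le1-\frac1{16\sqrt w}. \tag{3.1.1}
$$

*The algorithm stops after at most $d^{O(1)}\sqrt m\,n^2\ln^2(2n)\,\theta$ Newton steps, at a point $x\in\operatorname{int}P$ with $z^*-q_0(x)\le\varepsilon$.*

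Below, $c$ and $C$ denote positive absolute constants that do not depend on $C_0$. We use Markov's inequality [2] in the following form. Let $r$ be a polynomial of degree at most $D$ on an interval of length $\delta$. If $0\le r\le\Gamma$ there, then $|r'|\le D^2\Gamma/\delta$. If $|r|\le\Gamma$, then $|r'|\le2D^2\Gamma/\delta$.

The first lemma takes the place of the Taylor estimate in [13, Lemma 3.7]. It bounds derivatives by function values on a segment, with a constant independent of $m$ and $n$.

**LEMMA 3.2.** *Let $x,y\in\operatorname{int}P_z$ and $\phi(t)=F(x+t(y-x))$. Suppose that $|\phi-\ell|\le b\le8$ on $[0,1]$ for an affine function $\ell$. Then*

$$
|(\phi-\ell)^{(j)}(t)|\le\Lambda^jb,\qquad 0\le t\le1,\quad j=1,2,3,4.
$$

*Proof.* Repeating the objective term $w$ times, write $\phi=\sum_i\phi_i$. Each $\phi_i$ is convex and has the form $-\ln q$ with $\deg q\le d$. Let $\ell_i$ be the affine function that agrees with $\phi_i$ at $0$ and $1$, and let $b_i=\max_{[0,1]}(\ell_i-\phi_i)$. Since $\ell_i-\phi_i$ is concave and nonnegative, $b_i\le2(\ell_i-\phi_i)(1/2)$. Hence

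$$
\sum_ib_i\le\phi(0)+\phi(1)-2\phi(1/2)\le4b\le32. \tag{3.2.1}
$$

Fix $i$ and write $\phi_i=-\ln q$. After reversing the interval if necessary and scaling $q$, we have $\ell_i(t)=at$ with $a\ge0$. Then $q(0)=1$ and

$$
e^{-at}\le q(t)\le e^{32-at}\le e^{32}.
$$

Markov's inequality gives $q(t_1)\ge1/2$ for $t_1=e^{-32}/(2d^2)$, so $at_1\le33$. Consequently $q$ varies by at most an absolute factor on every interval $I\subset[0,1]$ of length $t_1$.

Fix such an $I$ and rescale $q$ so that $1\le q\le C$ on it. We have $\phi_i''=r/q^2$, where $r=(q')^2-qq''$ is nonnegative on $I$ and has degree at most $2d$. Let $\Gamma=\max_Ir$. By Markov's inequality, $|q^{(j)}|\le Cd^{4j}$ and $|r^{(j)}|\le Cd^{4j}\Gamma$ on $I$ for $j=1,2$. Therefore

$$
|\phi_i^{(j)}|\le Cd^{4(j-2)}\Gamma\quad\text{on }I,\qquad j=2,3,4. \tag{3.2.2}
$$

The bound on $r'$ also shows that $r\ge\Gamma/2$ on a subinterval of length $cd^{-4}$. The second difference of $\phi_i$ over that subinterval is at least $c\Gamma d^{-8}$ and at most $2b_i$. Thus $\Gamma\le Cd^8b_i$. Summing (3.2.2) over $i$ and using (3.2.1) gives $|\phi^{(j)}|\le Cd^{4j}b$ for $j=2,3,4$.

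Finally, Taylor's formula for $\phi-\ell$ with an increment $\pm d^{-4}$ gives $|(\phi-\ell)'|\le2d^4b+Cd^4b$. □

Let $S=\{x\mid f(x)\le8\}$, a compact convex subset of $\operatorname{int}P_z$. The next lemma bounds gradients on $S$ and justifies the stopping test. For a convex polynomial in place of $F$, the second assertion corresponds to [1, Lemma 5].

**LEMMA 3.3.** *If $x,y,y'\in S$, then*

$$
|\nabla F(x)^T(y-y')|\le8\Lambda. \tag{3.3.1}
$$

*If $x\in S$ and $\lambda(x)\le\beta$, then $f(x)\le1/4$.*

*Proof.* On $[x,y]$ we have $|f-4|\le4$, so Lemma 3.2 gives $|\nabla F(x)^T(y-x)|\le4\Lambda$. The same holds for $y'$, and (3.3.1) follows.

On $[x,\omega]$ we have $0\le f\le f(x)$, so $(x-\omega)^TH(x-\omega)\le\Lambda^2f(x)$. By convexity and the Cauchy–Schwarz inequality,

$$
f(x)\le g^T(x-\omega)\le\lambda(x)\Lambda\sqrt{f(x)}\le\tfrac12\sqrt{f(x)}.\qquad\square
$$

We next obtain an upper model of $F$ with no cubic term. The use of convexity to absorb the third derivative is taken from Nesterov [14].

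**LEMMA 3.4.** *Let $f(x)\le3$ and $0<\tau\le1$, and let $u$ satisfy* (2.1.3). *Then $x\pm u\in S$, $u^THu\le\Lambda^2\tau$, and*

$$
F(x+su)\le F(x)+s\,g^Tu+\tfrac23s^2\,u^THu+\tfrac18\Lambda^4\tau s^4,\qquad|s|\le1. \tag{3.4.1}
$$

*Proof.* The numbers $f(x\pm u)$ are nonnegative and their sum is $2f(x)+\Delta(x,u)\le8$. Hence $x\pm u\in S$.

The function $\chi(s)=F(x+su)-F(x)-sg^Tu$ is convex and nonnegative, and $\chi(1)+\chi(-1)\le2\tau$. So $|\chi-\tau|\le\tau$ on $[-1,1]$, and Lemma 3.2 gives $|\chi^{(j)}|\le\Lambda^j\tau$ for $j=1,\dots,4$. In particular $u^THu=\chi''(0)\le\Lambda^2\tau$. Moreover,

$$
0\le\chi''(-s)\le\chi''(0)-s\chi'''(0)+\tfrac12\Lambda^4\tau s^2 .
$$

Substituting this bound on $s\chi'''(0)$ into

$$
\chi(s)\le\tfrac12\chi''(0)s^2+\tfrac16\chi'''(0)s^3+\tfrac1{24}\Lambda^4\tau s^4
$$

proves (3.4.1). □

*Remark.* The scaling (2.1.3) can be found by bisection. Write the polynomial in each term of $F$ as $q(x+tp)=q(x)(1+\sum_jc_jt^j)$, and let $t_0$ be the least of all the numbers $|c_j|^{-1/j}$. Then $\Delta(x,tp)<\tau$ for $0<t\le c\tau t_0/w$. If $x\pm tp\in\operatorname{int}P_z$, each $q$ lies between $0$ and $q(x)$ on one half of that segment, so repeated use of Markov's inequality gives $t\le2d^2t_0$. Since $|\chi'|\le\Lambda\tau$, the acceptable lengths fill an interval of relative width at least $1/(2\Lambda)$. Thus $O(\ln(w\Lambda/\tau))$ trials suffice, where a trial that leaves $\operatorname{int}P_z$ counts as too long.

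The following lemma limits the number of updates of $M$. Its determinant argument is familiar from online optimization [7].

**LEMMA 3.5.** *Let $L=16\Lambda$. There are no vectors $a_j,u_j\in\mathbb R^n$, $j=1,\dots,N$, such that for all $i$ and $j$*

$$
a_j^Tu_j\ge1,\qquad|a_i^Tu_j|\le L,\qquad\sum_{l<j}(a_l^Tu_j)^2<\tfrac14 .
$$

*Proof.* Suppose that there are. Project the $u_j$ onto the span of the $a_i$ and work in that space. Put $M_j=\sum_{i\le j}a_ia_i^T$ and $R=M_N/(4NL^2)$. Then $R$ is positive definite and $u_j^T(R+M_{j-1})u_j\le1/2$. Since $a_j^Tu_j\ge1$, the Cauchy–Schwarz inequality gives $a_j^T(R+M_{j-1})^{-1}a_j\ge2$. Thus $\det(R+M_j)\ge3\det(R+M_{j-1})$, and

$$
3^N\le\frac{\det(R+M_N)}{\det R}\le(5NL^2)^n .
$$

With $t=N/n$, this reads $t\ln3\le\ln(5t)+\ln(nL^2)$. But $t\ge4\ln(nL)\ge8$, so each term on the right is at most $t/2$. This is a contradiction. □

We can now bound the cost of centering.

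**LEMMA 3.6.** *If $f(\hat x)\le1$, then Procedure 2.2 stops after $O(\Lambda^{12}N^2)$ Newton steps at a point with $f(x)\le1/4$.*

*Proof.* We show by induction that $\Phi(x)\le F(\hat x)$ at every iterate and that every segment $[x-u,x+u]$ used by the procedure lies in $S$.

Suppose that the segments used so far lie in $S$. By (3.3.1), every vector $a$ added to $M$ satisfies $|a^T(y-y')|\le16\Lambda$ for $y,y'\in S$. Convexity gives $a^Tu\ge\Delta(x,u)\ge1$ for the vector $u$ that produced $a$. Lemma 3.5 therefore shows that fewer than $N$ updates have occurred. Hence

$$
\gamma(y-\hat x)^TM(y-\hat x)\le\gamma N(16\Lambda)^2=\beta^2/16,\qquad y\in S. \tag{3.6.1}
$$

Since $\Phi(x)\le F(\hat x)$, the current point has $f(x)\le1+\beta^2/16$. By Lemma 3.4 the next segment also lies in $S$, so (3.6.1) remains true after step 2. That step does not increase $\Phi(x)$, and it ensures $u^TMu\ge1/4$.

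Now consider step 3. Put

$$
U=u^THu,\qquad V=\gamma u^TMu\ge\gamma/4,\qquad \ell=g^Tu-2\gamma(x-\hat x)^TMu .
$$

Take $s=\pm\sigma$ with $s\ell\le0$. By (3.4.1),

$$
\Phi(x+su)-\Phi(x)\le-\sigma|\ell|+\tfrac23\sigma^2U-\sigma^2V+\tfrac18\Lambda^4\sigma^4. \tag{3.6.2}
$$

We claim that the first three terms on the right add up to at most $-\sigma^2V/3$. This is clear if $U\le V$. If $U>V$, then (2.1.2), (3.6.1), and the Cauchy–Schwarz inequality give

$$
|\ell|\ge\beta\sqrt U-\tfrac12\beta\sqrt V\ge\tfrac12\beta\sqrt U .
$$

Also $\sigma\sqrt U\le\sigma\Lambda\le3\beta/4$. Hence $\frac23\sigma^2U\le\sigma|\ell|$, which proves the claim.

Since $\Lambda^4\sigma^2=\gamma/3$, the right side of (3.6.2) is at most

$$
-\frac{\gamma\sigma^2}{12}+\frac{\gamma\sigma^2}{24}=-\frac{\gamma\sigma^2}{24}.
$$

This completes the induction. The value $\Phi(x)$ starts at most at $F(\omega)+1$, and by (3.6.1) it never falls below $F(\omega)-1$. So there are at most $48/(\gamma\sigma^2)=O(\Lambda^{12}N^2)$ steps. Lemma 3.3 gives $f(x)\le1/4$ at the end. □

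The last lemma treats a change of $z$. It is the counterpart of [13, Lemmas 3.6 and 3.12]. Negative changes are allowed for use in § 5.

**LEMMA 3.7.** *Let $f(x,z)\le1/4$ and $z^+=z+\kappa(q_0(x)-z)$, where $|\kappa|\le1/(2\sqrt w)$. Then*

$$
z^*-z\le8(q_0(x)-z)\qquad\text{and}\qquad f(x,z^+)\le1 .
$$

*Proof.* We first show that

$$
\nabla B(y')^T(y-y')\le w,\qquad y'\in\operatorname{int}P,\quad y\in P. \tag{3.7.1}
$$

Let $q(t)=q_i(y'+t(y-y'))$. If $q$ is concave, then $-q'(0)\le q(0)-q(1)\le q(0)$. If only $\ln q$ is concave, then either $q'(0)\ge0$, or $0\le q\le q(0)$ on $[0,1]$ and Markov's inequality gives $-q'(0)\le d^2q(0)$. Dividing by $q(0)$ and summing over $i$ proves (3.7.1).

Put $\rho(y)=(q_0(y)-z)/(q_0(\omega)-z)$. Since $\nabla F(\omega,z)=0$ and $q_0$ is concave,

$$
\nabla B(\omega)^T(y-\omega)=w\,\frac{\nabla q_0(\omega)^T(y-\omega)}{q_0(\omega)-z}\ge w(\rho(y)-1),\qquad y\in P .
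$$

With (3.7.1) this gives $\rho\le2$ on $P$. With the convexity of $B$ it gives

$$
B(y)-B(\omega)\ge w(\rho(y)-1),\qquad y\in\operatorname{int}P. \tag{3.7.2}
$$

Thus $\rho=\rho(x)$ satisfies $w(\rho-1-\ln\rho)\le f(x,z)\le1/4$. The function $\rho-1-\ln\rho$ is at least $(\rho-1)^2/2$ on $(0,1]$ and at least $(\rho-1)^2/4$ on $[1,2]$. Hence $\rho(x)>1/4$ and $|\rho(x)-1|\le1/\sqrt w$. Since $z^*-z\le2(q_0(\omega)-z)$, the first assertion follows.

Clearly $x\in\operatorname{int}P_{z^+}$. For any $y\in\operatorname{int}P_{z^+}$, (3.7.2) and $\ln t\le t-1$ give

$$
F(y,z^+)-F(\omega,z)\ge-w\ln\big(\rho(y)-\kappa\rho(x)\big)+w(\rho(y)-1)\ge w\kappa\rho(x).
$$

Also $F(x,z^+)=F(x,z)-w\ln(1-\kappa)\le F(x,z)+w(\kappa+\kappa^2)$. Subtracting, we obtain

$$
f(x,z^+)\le f(x,z)+w\kappa^2+w\kappa(1-\rho(x))\le\tfrac14+\tfrac14+\tfrac12 .\qquad\square
$$

*Proof of Theorem* 3.1. By induction, Lemmas 3.6 and 3.7 give $f(x^k,z^k)\le1$ and $f(x^{k+1},z^k)\le1/4$ for all $k$. They also give $q_0(x^{k+1})-z^k\ge(z^*-z^k)/8$. This proves (3.1.1), and it shows that $z^*-q_0(x^{k+1})\le\varepsilon$ when the algorithm stops.

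Since $q_0(x^{k+1})-z^k\le z^*-z^k$, the algorithm stops within $O(\sqrt w\,\theta)$ iterations. Multiplying by the bound of Lemma 3.6 completes the proof. □

## 4. The dependence on the number of variables.

In the concave case, a slightly biased coin can replace the matrix $M$ and save a factor $n$. Put $\nu=1+\ln n$ and $\bar\sigma=(16\Lambda^9\nu)^{-1/2}$.

**PROCEDURE 4.1** (randomized centering from $\hat x$). Set $x\leftarrow\hat x$.

**While** $\lambda(x)>\beta$ **do:**

1. Scale the Newton direction to height $1/n$, obtaining $u$ with $g^Tu\le0$.
2. Let $\pi=2\bar\sigma|g^Tu|/\beta^2$. Move to $x+\bar\sigma u$ with probability $(1+\pi)/2$, and to $x-\bar\sigma u$ otherwise.
3. If $F(x)>F(\hat x)+2$, reset $x\leftarrow\hat x$.

**End**

**THEOREM 4.2.** *In the concave case, Algorithm 2.1 with Procedure 4.1 in place of Procedure 2.2 stops almost surely, at a point $x\in\operatorname{int}P$ with $z^*-q_0(x)\le\varepsilon$. The expected number of Newton steps is $O(\Lambda^{14}\sqrt m\,n\nu^2\theta)$.*

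**THEOREM 4.3.** *For every $n\ge17$ there is a program* (1.1.1) *with $m=1$, $d=4$, and a pair $(x^0,z^0)$ satisfying $f(x^0,z^0)\le1$ and $z^*-z^0<2$, that has the following property. Let $x^0,x^1,\dots$ be points of $\operatorname{int}P_{z^0}$. Suppose that each $x^{l+1}-x^l$ is a real multiple of a Newton direction of $F(\cdot,z_l)$ at $x^l$, for some $z_l<q_0(x^l)$. Then $z^*-q_0(x^l)>0.4$ for all $l\le(n-1)/16$.*

To prove Theorem 4.2 we construct a convex function that has a small range on $S$ but is curved along every scaled direction. It plays the role of the quadratic in Procedure 2.2 and appears only in the analysis. First we replace $F$ by a polynomial, using the identity behind [13, Lemma 3.6].

**LEMMA 4.4.** *In the concave case there is a convex polynomial $Q\ge0$ on $\mathbb R^n$, of degree at most $2d$ and with bounded sublevel sets, such that $Q\le Cn$ and $\nabla^2Q\succeq n\nabla^2F$ on $S$.*

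*Proof.* Write $f=-\sum_i\ln r_i$, where the $r_i$ are concave polynomials with $r_i(\omega)=1$. Then $r_i=1+l_i-b_i$, where $l_i(x)=\nabla r_i(\omega)^T(x-\omega)$ and $b_i\ge0$ is convex. Since $\nabla F(\omega)=0$, we have $\sum_il_i=0$, and so

$$
f=\sum_i(r_i-1-\ln r_i)+\sum_ib_i .
$$

All terms are nonnegative. On $S$ it follows that $c\le r_i\le C$, that $\sum_i(r_i-1)^2\le C$, and that $\sum_ib_i\le8$. Hence the convex polynomial $Q_0=\sum_i(b_i+b_i^2+l_i^2)$ is at most $C$ on $S$. Moreover, on $S$,

$$
\nabla^2F=\sum_i\Big[\frac{\nabla^2b_i}{r_i}+\frac{(\nabla l_i-\nabla b_i)(\nabla l_i-\nabla b_i)^T}{r_i^2}\Big]\preceq C\nabla^2Q_0 .
$$

If $Q_0$ had an unbounded sublevel set, it would vanish on a ray from $\omega$. Every $r_i$ would equal $1$ on that ray, contrary to the boundedness of $P$. Take $Q=CnQ_0$. □

The next lemma is the main step. The function $J$ in its proof is a variant of the jointly convex objective of Gaussian variational inference [3]. We add a random radial factor, which keeps the dependence on the degree polynomial.

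**LEMMA 4.5.** *Let $Q\ge0$ be a convex polynomial on $\mathbb R^n$ of degree at most $D$, with bounded sublevel sets. There is a smooth convex function $G$ on $\mathbb R^n$ such that*

$$
G(x)-G(y)\le D^2\big(Q(x)+Q(y)+n\big)\qquad\text{for all }x,y, \tag{4.5.1}
$$

*and such that, for all $x$ and $u$,*

$$
\max_{|t|\le2}u^T\nabla^2Q(x+tu)u\ge1\quad\Longrightarrow\quad u^T\nabla^2G(x)u\ge\frac{c}{D^{10}\nu}. \tag{4.5.2}
$$

*Proof.* Let $\xi$ be a standard Gaussian vector, and let $s$ be uniform on $[0,1]$ and independent of $\xi$. For symmetric positive definite $A$ put

$$
J(x,A)=\mathbb E\,Q(x+sA\xi)-\ln\det A,\qquad G(x)=\min_AJ(x,A).
$$

The function $J$ is smooth and jointly convex, with positive definite Hessian in $A$. Since $Q$ grows at least linearly, the minimum is attained at a unique $A(x)$. Thus $G$ is convex, and it is smooth by the implicit function theorem.

*Proof of* (4.5.1). Let $Y=x+sA(x)\xi$. Stationarity under scaling of $A$ gives $\mathbb E\,\nabla Q(Y)^T(Y-x)=n$. By convexity, $\mathbb E\,Q(Y)\le Q(x)+n$. On the segment $[y,Y]$ we have $0\le Q\le Q(y)+Q(Y)$, so Markov's inequality gives

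$$
\nabla Q(Y)^T(Y-y)\le D^2(Q(y)+Q(Y)).
$$

Since $\nabla G(x)=\mathbb E\,\nabla Q(Y)$,

$$
G(x)-G(y)\le\nabla G(x)^T(x-y)=\mathbb E\,\nabla Q(Y)^T(Y-y)-n,
$$

and (4.5.1) follows.

*Proof of* (4.5.2). The law of $A\xi$ depends only on $AA^T$. So an invertible linear change of variables carries $G$ into the corresponding function for the transformed polynomial, up to an additive constant. We may therefore fix $x$ and assume $A(x)=I$.

Let $K=\nabla^2Q(x+s\xi)$. Stationarity in $A$ says that

$$
\mathbb E\,[s\nabla Q(x+s\xi)^TZ\xi]=\operatorname{tr}Z\qquad\text{for all symmetric }Z. \tag{4.5.3}
$$

Gaussian integration by parts turns this into

$$
\mathbb E\,[s^2K]=I. \tag{4.5.4}
$$

The formula for the Hessian of a partial minimum reads

$$
u^T\nabla^2G(x)u=\min_{Z=Z^T}\Big\{\mathbb E\,(u+sZ\xi)^TK(u+sZ\xi)+\|Z\|_F^2\Big\}. \tag{4.5.5}
$$

We first bound the seminorm $[Z]=(\mathbb E\,s^2\xi^TZKZ\xi)^{1/2}$. Let $\Pi$ be an orthogonal projection of rank $j$. The polynomial

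$$
\psi(r)=\mathbb E\,Q\big(x+s(I-\Pi)\xi+rs\Pi\xi\big)
$$

is even and convex, and $\psi'(1)=j$ by (4.5.3). Hence $0\le\psi'\le j$ on $[0,1]$, and Markov's inequality gives $[\Pi]^2=\psi''(1)\le D^2j$.

A positive semidefinite $Z$ with eigenvalues $b_1\ge\dots\ge b_n$ equals $\sum_j(b_j-b_{j+1})\Pi_j$, where $b_{n+1}=0$ and $\Pi_j$ is an orthogonal projection of rank $j$. Therefore

$$
[Z]\le D\sum_jb_j(\sqrt j-\sqrt{j-1})\le D\sum_j\frac{b_j}{\sqrt j}\le D\sqrt\nu\,\|Z\|_F .
$$

Splitting into positive and negative parts gives $[Z]\le D\sqrt{2\nu}\,\|Z\|_F$ for every symmetric $Z$. By (4.5.4) and the triangle inequality,

$$
\|u\|\le(\mathbb E\,u^TKu)^{1/2}\le\big(\mathbb E\,(u+sZ\xi)^TK(u+sZ\xi)\big)^{1/2}+D\sqrt{2\nu}\,\|Z\|_F .
$$

With (4.5.5) this yields

$$
\|u\|^2\le(1+2D^2\nu)\,u^T\nabla^2G(x)u. \tag{4.5.6}
$$

It remains to bound $\|u\|$ from below. Let $v=u/\|u\|$, let $\xi'$ be the component of $\xi$ orthogonal to $v$, and for real $a,r$ put

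$$
h(a,r)=\mathbb E\,v^T\nabla^2Q(x+a\xi'+rv)v .
$$

This is a nonnegative polynomial of total degree at most $D$. The standard normal density exceeds $1/5$ on $[-1,1]$, so (4.5.4) gives

$$
\int_0^1\!\!\int_{-1}^1a^2h(a,at)\,dt\,da\le5 .
$$

Let $\Gamma$ be the maximum of $h(a,at)$ on this rectangle. By Markov's inequality its partial derivatives in $a$ and $t$ are at most $D^2\Gamma$ in absolute value. So it is at least $\Gamma/2$ on a square of side $\delta=1/(4D^2)$ inside the rectangle. The integral is then at least $\Gamma\delta^4/6$, whence $\Gamma\le CD^8$.

Now fix $r$ with $|r|\le1/(2D^2)$. We have shown that $h(a,r)\le\Gamma$ for $|r|\le a\le1$. If $\Gamma'$ is the maximum of $h(\cdot,r)$ on $[0,1]$, Markov's inequality gives $\Gamma'\le\Gamma+|r|D^2\Gamma'$. Hence

$$
v^T\nabla^2Q(x+rv)v=h(0,r)\le2\Gamma .
$$

Under the hypothesis of (4.5.2), therefore, either $\|u\|>1/(4D^2)$ or $1\le2\Gamma\|u\|^2$. In both cases $\|u\|^2\ge cD^{-8}$, and (4.5.6) completes the proof. □

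*Proof of Theorem* 4.2. Let $f(\hat x)\le1$. We show that Procedure 4.1 takes $O(\Lambda^{14}n\nu^2)$ steps in expectation. Every step starts at a point with $f(x)\le3$, so Lemma 3.4 applies with $\tau=1/n$, and all points visited lie in $S$. By (3.3.1), $\pi\le64\bar\sigma\Lambda^3\le1$, so the procedure is well defined.

Take $Q$ from Lemma 4.4 and $G$ from Lemma 4.5. By (4.5.1), for a suitable $C$ the function

$$
\Psi=1+\frac{G-\min_SG}{Cd^2n}
$$

takes values in $[1,2]$ on $S$. Since

$$
\frac1n\le\Delta(x,u)=\int_{-1}^1(1-|t|)\,u^T\nabla^2F(x+tu)u\,dt,
$$

we have $u^T\nabla^2Q\,u\ge1$ at some point of $[x-u,x+u]$. So (4.5.2) applies at every point of this segment. If $C_0$ is large enough, it gives $u^T\nabla^2\Psi\,u\ge1/(\Lambda^3\nu n)$ there.

Write $\Psi(x\pm\bar\sigma u)=a\pm b$. Then $\Psi(x)+\bar\sigma^2/(2\Lambda^3\nu n)\le a\le2$. For the point $x^+$ produced in step 2, conditionally on the past,

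$$
\mathbb E\,\Psi(x^+)^2=a^2+b^2+2\pi ab\ge a^2-\pi^2a^2\ge\Psi(x)^2+\frac{\bar\sigma^2}{\Lambda^3\nu n}-4\pi^2. \tag{4.2.1}
$$

Next, $\bar\sigma g^Tu=-\pi\beta^2/2$, and (2.1.2) gives $\bar\sigma^2u^THu\le\pi^2\beta^2/4$. By (3.4.1),

$$
\mathbb E\,f(x^+)\le f(x)-\frac{\pi^2\beta^2}{4}+\frac{\Lambda^4\bar\sigma^4}{8n}. \tag{4.2.2}
$$

Let $W=f+\beta^2(4-\Psi^2)/16$, so that $f\le W\le f+1/4$ on $S$. When (4.2.1) and (4.2.2) are combined, the terms in $\pi^2$ cancel. Since $\beta^2/(\Lambda^3\nu)=4\Lambda^4\bar\sigma^2$, we get

$$
\mathbb E\,W(x^+)\le W(x)-\delta,\qquad\delta=\frac{\Lambda^4\bar\sigma^4}{8n}=\frac1{2048\,\Lambda^{14}\nu^2n}.
$$

Call a *trial* the sequence of steps from $\hat x$ until the procedure stops or resets. During a trial $W$ is a nonnegative supermartingale that starts at a value at most $5/4$. By optional stopping, the expected length of the trial is at most $5/(4\delta)$. A reset requires $W\ge f>2$, so its probability is at most $5/8$.

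The expected total number of steps is therefore $O(1/\delta)$. By Lemma 3.3 the final point has $f\le1/4$. The outer iteration is analyzed as in Theorem 3.1, with $w=m$. □

*Proof of Theorem* 4.3. Let $k=n-1$ and

$$
q_0(x)=x_n+\frac1k\sum_{j\le k}x_j,\qquad q_1(x)=1-x_n^4-\frac1k\sum_{j\le k}x_j^4 .
$$

If $q_1(x)=1-2r^4$ with $r\ge0$, Hölder's inequality gives $q_0(x)\le2r$, with equality when all coordinates equal $r$. Hence $z^*=2^{3/4}>1.68$. Take

$$
z^0=\tfrac14,\qquad x_n^0=0.7,\qquad x_j^0=\eta^{2^{k-j}}\quad(j\le k),
$$

where $\eta>0$ is sufficiently small in terms of $k$. Constants in $O(\cdot)$ below depend only on $k$.

The function $e^{-F(\cdot,z^0)}=(q_0-\frac14)q_1$ exceeds $0.34$ at $x^0$. On $P_{z^0}$ it is at most $\max_{r\ge0}2r(1-2r^4)<0.9$. Thus $f(x^0,z^0)<1$.

For any $z$, the matrix $\nabla^2F$ is $-\nabla^2q_1/q_1$ plus multiples of $\nabla q_0\nabla q_0^T$ and $\nabla q_1\nabla q_1^T$. So for a Newton direction $p$, the vector $(\nabla^2q_1)p$ lies in the span of $\nabla q_0$ and $\nabla q_1$. Consequently, for every step $x\to x^+$ there are numbers $a,b$ with

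$$
x_i^2(x_i^+-bx_i)=a,\qquad i=1,\dots,n. \tag{4.3.1}
$$

We claim that for $l\le k/16$,

$$
x_n^l\ge\tfrac1{16},\qquad64^{-l}\le x_j^l/x_j^0\le64^l\quad(l<j\le k). \tag{4.3.2}
$$

This holds for $l=0$. Assume it for $l$, let $l+1\le k/16$, and write $x=x^l$, $x^+=x^{l+1}$, and $y=x_{l+1}^0\le\eta$.

By feasibility, all coordinates of $x$ and $x^+$ are $O(1)$. Equation (4.3.1) gives $|b|=O(1+|a|)$ for $i=n$, and $|a|=O(y^2(1+|b|))$ for $i=l+1$. Hence $a=O(y^2)$ and $b=O(1)$. For $l+1<j\le k$ we have $x_j^0\ge\sqrt y$, and therefore

$$
x_j^+/x_j=b+a/x_j^3=b+O(\sqrt\eta). \tag{4.3.3}
$$

In particular, $x_j^+=O(\eta)$ for these $j$. For the first $l+1$ coordinates, Hölder's inequality and feasibility give

$$
\frac1k\sum_{j\le l+1}|x_j^+|\le\Big(\frac{l+1}k\Big)^{3/4}\le\frac18 .
$$

It follows that

$$
|q_0(x^+)-x_n^+|\le\tfrac18+O(\eta). \tag{4.3.4}
$$

Since $q_0(x^+)>1/4$, we obtain $x_n^+\ge1/16$. Both $x_n$ and $x_n^+$ now lie in $[1/16,1]$, and $b=x_n^+/x_n+O(\eta)$. So the ratios (4.3.3) lie in $[1/64,64]$, which proves (4.3.2).

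Finally, (4.3.4) gives $q_0(x^l)\le9/8+O(\eta)<z^*-0.4$ for $1\le l\le k/16$. The same bound is clear for $l=0$. □

## 5. Starting the algorithm.

We show how to obtain $f(x^0,z^0)\le1$ from any known point $\bar x\in\operatorname{int}P$, by the reverse path of [13, § 4]. Choose $z^0<q_0(\bar x)$ and put $a=\nabla F(\bar x,z^0)$. Let $R\ge1$ be a known bound on $|a^T(y-y')|$ for $y,y'\in P$. Define

$$
\bar F(x,\zeta)=-2w\ln(a^Tx-\zeta)+F(x,z^0),\qquad\zeta^0=a^T\bar x-2w .
$$

The gradient of $\bar F(\cdot,\zeta^0)$ vanishes at $\bar x$, so $\bar x$ is an exact center.

The function $\bar F$ is the potential for maximizing $a^Tx$ over $P_{z^0}$ with the barrier $F(\cdot,z^0)$. This barrier satisfies (3.7.1) with $2w$ in place of $w$, so Lemma 3.7 applies. Moreover, $\bar F$ is a sum of logarithmic terms of the same kind as $F$, so the bounds for the two centering procedures hold under the same assumptions as before.

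**ALGORITHM 5.1.** Set $x\leftarrow\bar x$ and $\zeta\leftarrow\zeta^0$.

**Repeat:**

1. Center $x$ for $\bar F(\cdot,\zeta)$.
2. If $a^Tx-\zeta\ge4wR$, stop and return $x^0=x$.
3. Set $\zeta\leftarrow\zeta-(a^Tx-\zeta)/(2\sqrt{2w})$.

**End**

Let $\zeta^*$ be the maximum of $a^Tx$ on $P_{z^0}$. By Lemma 3.7, each centering starts with normalized potential at most $1$ and ends with $a^Tx-\zeta\ge(\zeta^*-\zeta)/8$. Hence $\zeta^*-\zeta$, which is initially at least $2w$, grows by a factor of at least $1+1/(16\sqrt{2w})$ per iteration. The algorithm therefore stops after $O(\sqrt w\ln(2R))$ calls of the centering procedure.

At that moment every $y\in\operatorname{int}P_{z^0}$ satisfies $a^Ty-\zeta\ge(1-\frac1{4w})(a^Tx-\zeta)>0$. Since $\bar F(x,\zeta)\le\bar F(y,\zeta)+1/4$,

$$
F(x,z^0)-F(y,z^0)\le\frac14-2w\ln\Big(1-\frac1{4w}\Big)\le\frac14+\frac23<1 .
$$

Thus $(x^0,z^0)$ is an admissible start for Algorithm 2.1.
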